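# A short proof of the characterization of properly nondominated elements with variable ordering structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder and Gerlach gave necessary and sufficient conditions for proper nondominatedness in a normed space with a variable ordering structure, using functionals built from the dual cones. We give a short proof of all five parts of their theorem. The only result used without proof is the separation of a point from an open convex set. The three necessary conditions, all of which assume closed ordering cones, follow from one observation: a functional which strictly separates a point from a cone still does so after a small strictly positive functional is added. The proof also shows that, in the two necessary conditions for Benson proper nondominatedness, it is enough that the element is nondominated.

**Key Words:** vector optimization, variable ordering structure, proper efficiency, scalarization, dual cone

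**Mathematics subject classifications (MSC 2000):** 90C29, 90C48

## 1 Introduction

A variable ordering structure assigns to each point $y$ of the objective space its own convex cone $\mathcal D(y)$ of dominated directions. An element $\bar y$ of a set $A$ is nondominated if no other point $y\in A$ reaches it along a direction from $\mathcal D(y)$. This concept goes back to Yu [11]. Eichfelder and Kasimbeyli [5] carried the proper efficiency notions of Henig [6], Benson [2] and Borwein [3] over to this setting and scalarized them by means of augmented dual cones.

Eichfelder and Gerlach [4] showed that the ordinary dual cones suffice, even for nonconvex sets, if the linear functional may depend on the point. Their main result, [4, Theorem 4.4], gives sufficient conditions and, for closed cones, necessary conditions for proper nondominatedness in the senses of Henig and Benson. Their proof has a different separation argument for each of the three necessary conditions. The first requires the cones in Henig's definition to be closed, a reduction which is stated without proof. The third rests on a separation theorem for two cones [7, Theorem 3.22] and on a description of the interior of a dual cone [7, Lemma 3.21(d)]. The sufficient conditions are derived with the help of two lemmas; as noted in [4], they also follow from [5]. We know of no other proof of the whole theorem. Our references to [4] and comparisons with it concern the preprint version.

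In this paper all three necessary conditions come from one construction. If $\bar y$ is nondominated and $\mathcal D(y)$ is closed, then some functional $g$ is nonnegative on $\mathcal D(y)$ and positive at $y-\bar y$. If $f$ is *any* strictly positive functional on $\mathcal D(y)$, then for small $\varepsilon>0$ the functional $g+\varepsilon f$ is strictly positive on $\mathcal D(y)$ and still positive at $y-\bar y$. So it only remains to see that some $f$ exists, and this can be read off from the assumptions. The separation of two cones and the reduction to closed Henig cones both become unnecessary.

The perturbation $g+\varepsilon f$ is not new. It is the classical reason why the strictly positive functionals, if there are any, are dense in the dual cone, and Alcantud, Bosi and Zuanon [1] use the same device for utility representations of preorders. Our contribution is to reduce the necessary conditions to it. For the sufficient conditions we keep the ideas of [4] and express them directly by half-spaces, which needs neither lemmas nor sequences.

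Section 2 fixes the setting and Section 3 recalls the proper optimality notions. Section 4 contains the theorem, its proof and the consequences for minimal elements.

## 2 Preliminaries

Let $Y$ be a real normed space. We write $\operatorname{int}(\Omega)$, $\operatorname{cl}(\Omega)$ and $\operatorname{cone}(\Omega)$ for the interior of a set $\Omega$, its closure and the cone it generates. All cones contain the origin. As in [4], $\mathcal D\colon Y\to 2^Y$ is a map whose values are pointed convex cones different from $\{0\}$. We fix $A\subseteq Y$ and $\bar y\in A$, and put $A_0:=A\setminus\{\bar y\}$.

**Definition 2.1.** The element $\bar y$ is

(a) a *nondominated element* of $A$ w.r.t. $\mathcal D$ if $\bar y-y\notin\mathcal D(y)$ for all $y\in A_0$;

(b) a *minimal element* of $A$ w.r.t. $\mathcal D$ if $\bar y-y\notin\mathcal D(\bar y)$ for all $y\in A_0$.

We use the Hahn–Banach theorem in the following form, see [9, Theorem 3.4(a)].

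**(S)** *Let $U$ be a nonempty open convex subset of a real topological vector space $X$ and let $x\in X\setminus U$. Then there is a continuous linear functional $f$ with $f(x)<f(u)$ for all $u\in U$.*

## 3 Proper optimality

The following notions were introduced in [5]. We use them in the form of [4, Definition 3.1]. Put

$$M:=\bigcup_{a\in A}(\{a\}+\mathcal D(a)),\qquad \bar M:=\{\bar y\}+\operatorname{cl}(\operatorname{cone}(M-\{\bar y\})),\qquad \bar D:=\bigcup_{y\in\bar M}\mathcal D(y). \tag{1}$$

**Definition 3.1.**

(a) The element $\bar y$ is *properly nondominated in the sense of Henig*, written $\bar y\in\operatorname{ndGHe}(A,\mathcal D)$, if it is a nondominated element of $A$ w.r.t. some map $\mathcal K\colon Y\to2^Y$ whose values are convex cones with $\mathcal D(y)\setminus\{0\}\subseteq\operatorname{int}(\mathcal K(y))$ for all $y\in Y$.

(b) It is *properly nondominated in the sense of Benson*, written $\bar y\in\operatorname{ndBe}(A,\mathcal D)$, if it is a nondominated element of $\bar M$ w.r.t. $\mathcal D$.

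(c) It is *properly minimal in the sense of Henig*, written $\bar y\in\operatorname{mGHe}(A,\mathcal D)$, if it is a minimal element of $A$ w.r.t. some map $\mathcal K$ as in (a).

(d) It is *properly minimal in the sense of Benson*, written $\bar y\in\operatorname{mBe}(A,\mathcal D)$, if it is a minimal element of $\{\bar y\}+\operatorname{cl}(\operatorname{cone}(A+\mathcal D(\bar y)-\{\bar y\}))$ w.r.t. $\mathcal D$.

**Remark 3.2.** Each of (a) and (b) implies that $\bar y$ is a nondominated element of $A$ w.r.t. $\mathcal D$, because $\mathcal D(y)\subseteq\mathcal K(y)$ and $A\subseteq\bar M$.

## 4 Scalarization results

For a subset $K$ of a real topological vector space $X$ with topological dual space $X^*$, let

$$K^*:=\{f\in X^*\mid f\ge0\text{ on }K\},\qquad K^\#:=\{f\in X^*\mid f>0\text{ on }K\setminus\{0\}\}.$$

We need two textbook formulas for a convex cone $K$, cf. [7, Lemma 3.21] and [8, Theorem 3.10]. If $X$ is normed and $K$ is closed, then

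$$K=\{x\in X\mid f(x)\ge0\text{ for all }f\in K^*\}. \tag{2}$$

For any $X$, if $\operatorname{int}(K)\ne\emptyset$, then

$$\operatorname{int}(K)=\{x\in X\mid f(x)>0\text{ for all }f\in K^*\setminus\{0\}\}. \tag{3}$$

Both are quoted in [4] as well. For completeness we derive them from (S). The inclusion "$\subseteq$" is clear in (2), and it holds in (3) because a nonzero linear functional has no local minimum. If $x$ is not in the left-hand side, apply (S) with $U=\{u\mid \operatorname{dist}(u,K)<\operatorname{dist}(x,K)\}$ or $U=\operatorname{int}(K)$, respectively. Since $U+K\subseteq U$, the resulting $f\neq0$ is bounded below on the cone $K$, so $f\in K^*$. In the first case $0\in U$ gives $f(x)<0$, and in the second $0\in\operatorname{cl}(U)$ gives $f(x)\le0$.

### 4.1 Characterizing nondominated elements

For a map $\ell\colon Y\to Y^*$, the scalarizing functional of [4] is $\varphi_{\bar y}(y):=\ell(y)(y-\bar y)$. It vanishes at $\bar y$, and we consider the conditions

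$$\varphi_{\bar y}(y)>0\quad\text{for all }y\in A_0, \tag{4}$$

$$\varphi_{\bar y}(y)\ge0\quad\text{for all }y\in A. \tag{5}$$

Clearly (4) implies (5). The next lemma supplies the map $\ell$ in all the necessary conditions.

**Lemma 4.1.** *Let $\bar y$ be a nondominated element of $A$ w.r.t. $\mathcal D$ and let $\mathcal D(y)$ be closed for all $y\in A_0$. Then (4) holds for a map $\ell$ such that, for every $y\in A_0$, we have $\ell(y)\in\mathcal D(y)^*\setminus\{0\}$, and even $\ell(y)\in\mathcal D(y)^\#$ if $\mathcal D(y)^\#\ne\emptyset$.*

*Proof.* Let $y\in A_0$. Since $\bar y-y\notin\mathcal D(y)$, formula (2) gives $g\in\mathcal D(y)^*$ with $g(y-\bar y)>0$. If $\mathcal D(y)^\#=\emptyset$, put $\ell(y):=g$. Otherwise take any $f\in\mathcal D(y)^\#$ and put

$$\ell(y):=g+\varepsilon f\in\mathcal D(y)^\#,$$

with $\varepsilon>0$ so small that $\ell(y)(y-\bar y)>0$. Outside $A_0$ put $\ell(y):=0$. □

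Parts (i)–(v) of the following theorem are [4, Theorem 4.4]; the last sentence is an addition. In (v), the assumption that $Y$ is the topological dual space of $Y^*$ means that $Y^*$ carries a vector topology whose continuous linear functionals are exactly the evaluations at points of $Y$. Interiors in $Y^*$ refer to this topology. The norm topology is such a topology if $Y$ is reflexive.

**Theorem 4.2.** *Let $\bar y\in A$ and let $\bar D$ be as in (1).*

*(i) If (4) holds for a map $\ell$ with $\ell(y)\in\mathcal D(y)^\#$ for all $y\in A_0$, then $\bar y\in\operatorname{ndGHe}(A,\mathcal D)$.*

*(ii) Let $\mathcal D(y)$ be closed for all $y\in A$. Then $\bar y\in\operatorname{ndGHe}(A,\mathcal D)$ if and only if (4) holds for a map $\ell$ with $\ell(y)\in\mathcal D(y)^\#$ for all $y\in A_0$.*

*(iii) If some $\bar\ell\in\bar D^\#$ satisfies $\bar\ell(y-\bar y)\ge0$ for all $y\in A$, then $\bar y\in\operatorname{ndBe}(A,\mathcal D)$.*

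*(iv) Let $\mathcal D(y)$ be closed for all $y\in A$. If $\bar y\in\operatorname{ndBe}(A,\mathcal D)$, then (4) holds for a map $\ell$ with $\ell(y)\in\mathcal D(y)^*\setminus\{0\}$ for all $y\in A_0$.*

*(v) Let $Y$ be the topological dual space of $Y^*$, and let $\mathcal D(y)$ be closed with $\operatorname{int}(\mathcal D(y)^*)\ne\emptyset$ for all $y\in A$. If $\bar y\in\operatorname{ndBe}(A,\mathcal D)$, then (5) holds for a map $\ell$ with $\ell(y)\in\mathcal D(y)^\#=\operatorname{int}(\mathcal D(y)^*)$ for all $y\in A_0$.*

*Moreover, in (iv) and (v) the assumption $\bar y\in\operatorname{ndBe}(A,\mathcal D)$ can be weakened to $\bar y$ being a nondominated element of $A$ w.r.t. $\mathcal D$, and in (v) one can achieve (4) in place of (5).*

*Proof.*

(i) Put $\mathcal K(y):=\{z\in Y\mid\ell(y)(z)\ge0\}$ for $y\in A_0$, and $\mathcal K(y):=Y$ otherwise. For $y\in A_0$, the open subset $\{z\mid\ell(y)(z)>0\}$ of $\mathcal K(y)$ contains $\mathcal D(y)\setminus\{0\}$, and (4) says that $\bar y-y\notin\mathcal K(y)$.

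(ii) By (i), only the necessity remains. Let $\mathcal K$ be as in Definition 3.1(a) and let $y\in A_0$. The set $\operatorname{int}(\mathcal K(y))$ is nonempty and does not contain $\bar y-y$. By (3), the set $\mathcal K(y)^*\setminus\{0\}$ is therefore nonempty, and its elements are positive on $\operatorname{int}(\mathcal K(y))\supseteq\mathcal D(y)\setminus\{0\}$. Hence $\mathcal D(y)^\#\ne\emptyset$. Now apply Remark 3.2 and Lemma 4.1.

(iii) The closed convex cone $H:=\{z\in Y\mid\bar\ell(z)\ge0\}$ contains $a-\bar y$ and $\mathcal D(a)\subseteq\bar D$ for every $a\in A$. So it contains $M-\{\bar y\}$, and hence $\bar M-\{\bar y\}$. Thus $\bar\ell(\bar y-y)\le0$ for every $y\in\bar M\setminus\{\bar y\}$. Since $\bar\ell>0$ on $\mathcal D(y)\setminus\{0\}$, we get $\bar y-y\notin\mathcal D(y)$.

(iv) Apply Remark 3.2 and Lemma 4.1.

(v) Let $y\in A$. The dual space of $Y^*$ is $Y$, so (2) says that the dual cone of $\mathcal D(y)^*$ is $\mathcal D(y)$. Thus (3), for the cone $\mathcal D(y)^*$ in $X=Y^*$, reads

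$$\operatorname{int}(\mathcal D(y)^*)=\{f\in Y^*\mid f(d)>0\text{ for all }d\in\mathcal D(y)\setminus\{0\}\}=\mathcal D(y)^\#.$$

This set is nonempty by assumption. Now apply Remark 3.2 and Lemma 4.1.

The last sentence of the theorem holds because Lemma 4.1 requires only nondominatedness of $\bar y$ and yields (4). □

In the proof of (ii), the cone $\mathcal K(y)$ serves only to show that $\mathcal D(y)^\#\neq\emptyset$, so it need not be closed. The next example shows that this saves a step: closedness cannot be arranged just by taking closures. For a fixed ordering, taking closures does preserve *weak* efficiency w.r.t. the larger cone [10, Proposition 1], but (4) is a strict inequality.

**Example 4.3.** Let $Y=\mathbb R^2$, $\bar y=(0,0)$, $y=(1,-1)$ and $A=\{\bar y,y\}$. Let $\mathcal D$ and $\mathcal K$ be constant, with values $\mathbb R^2_+$ and $\{z\mid z_1+z_2>0\}\cup\{0\}$. Then $\mathcal K$ satisfies Definition 3.1(a), but $\bar y-y\in\operatorname{cl}(\mathcal K(y))$. Every element of $\mathcal K(y)^*$ is a multiple of $f(z)=z_1+z_2$ and vanishes at $y-\bar y$, so none of them gives (4). With $g(z)=z_1$, the functional $\ell(y)=g+\varepsilon f$ does.

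The proof also shows exactly what Henig's notion adds to nondominatedness when the cones are closed.

**Corollary 4.4.** *Let $\mathcal D(y)$ be closed for all $y\in A$. Then $\bar y\in\operatorname{ndGHe}(A,\mathcal D)$ if and only if $\bar y$ is a nondominated element of $A$ w.r.t. $\mathcal D$ and $\mathcal D(y)^\#\ne\emptyset$ for all $y\in A_0$. In this case the cones $\mathcal K(y)$ can be chosen closed.*

*Proof.* The necessity was shown in the proof of Theorem 4.2(ii). The sufficiency follows from Lemma 4.1 and Theorem 4.2(i), whose proof produces closed cones. □

Thus the reduction to closed cones made in [4] is correct. Here it is a consequence of the proof and not a step in it.

### 4.2 Characterizing minimal elements

The necessary conditions for properly minimal elements, [4, Theorem 4.10], are proved there by repeating the separation arguments. They follow from Theorem 4.2 for a constant ordering map.

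**Corollary 4.5.** *Let $\mathcal D(\bar y)$ be closed.*

*(i) If $\bar y\in\operatorname{mGHe}(A,\mathcal D)$, then (4) holds for a map $\ell$ with $\ell(y)\in\mathcal D(\bar y)^\#$ for all $y\in A_0$.*

*(ii) Let $Y$ be the topological dual space of $Y^*$ and let $\operatorname{int}(\mathcal D(\bar y)^*)\ne\emptyset$. If $\bar y\in\operatorname{mBe}(A,\mathcal D)$, then (4), and hence (5), holds for a map $\ell$ with $\ell(y)\in\mathcal D(\bar y)^\#=\operatorname{int}(\mathcal D(\bar y)^*)$ for all $y\in A_0$.*

*Proof.* Let $\mathcal D_0$ be the constant map with value $\mathcal D(\bar y)$. In (i), the constant map with value $\mathcal K(\bar y)$ shows that $\bar y\in\operatorname{ndGHe}(A,\mathcal D_0)$. In (ii), we have $\bar y\in\operatorname{ndBe}(A,\mathcal D_0)$ by definition. Apply Theorem 4.2(ii) and (v), respectively, to $\mathcal D_0$, using the last sentence of the theorem to obtain (4) in the second case. □
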